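\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{On Unique Ergodicity of Ensembles with Non-linear Filters:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kungurtsev, Marecek, Ghosh, and Shorten [arXiv:2112.06767, Theorem~5] state
conditions for a non-linear feedback loop around an ensemble of agents to have
a unique, attractive invariant measure. We show that this theorem is false
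under each of its two alternative hypotheses. We give a short, elementary proof
of a corrected statement: the conclusion holds if the loop contracts
exponentially in the mean and the selection probabilities are bounded away from
zero and square-Dini continuous in the state. This covers the intended form of
the first alternative, once the continuity condition is added. The exponent two
in that condition cannot be increased.
\end{abstract}

\section{Introduction}

An operator who steers a population of agents by a broadcast signal, such as a
price, would like the long-run statistics of each agent to be independent of
the initial state. Fioravanti et al.~\cite{FMSSW} model such a loop as an
iterated random function (IRF) with state-dependent probabilities, and ask for
a unique, attractive invariant measure. They obtain one for stable linear
controllers and filters. The main theorem of Kungurtsev et
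al.~\cite[Theorem~5]{KMGS} asserts the same conclusion for non-linear ones.

Our aim was to simplify the proof of that theorem. It cannot be proved at full
strength, because it is false, for two independent reasons. First, random
switching between individually stable maps can destroy their stability, much as
deterministic switching can~\cite{Branicky}. Second, the theorem asks for no
continuity of the probabilities, whereas Stenflo~\cite{Stenflo}, building on
Bramson and Kalikow~\cite{BK}, showed that even continuous positive
probabilities and affine contractions allow several invariant measures.
Theorem~\ref{thm:false} realises both failures within the model of~\cite{KMGS}.
Theorem~\ref{thm:main} is a corrected statement. It keeps the lower bound on
the probabilities and makes one assumption for each failure: contraction in the
mean, and square-Dini continuity.

Results of this type have a long history. Barnsley et al.~\cite{BDEG} and
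Elton~\cite{Elton} treat contraction on average with Dini probabilities, and
Oliveira and Souza~\cite{OS} give a recent extension. On symbolic spaces,
Johansson and \"Oberg~\cite{JO03,JO08} discovered that square-summable
variations suffice; see also~\cite{JOP}. Werner~\cite{Werner} carried their
uniqueness result over to systems that contract on average. Berger, Hoffman,
and Sidoravicius~\cite{BHS} showed that the exponent two is optimal.

On the positive side, our contribution is therefore mainly the proof, which
consists of one relative-entropy bound on finite words and one minimum
principle. Both have precedents. Driving two states by the same maps and
comparing the laws of the indices is Elton's device~\cite{Elton}, and the
observation that only squares enter is from~\cite{JO03}. Relative entropy and
Pinsker's inequality play the same role in the generalized couplings of
Butkovsky, Kulik, and Scheutzow~\cite{BKS}. Proposition~\ref{prop:crit} is a
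variant of the criterion of Gong et al.~\cite{GLLL}, which descends from the
lower-bound technique of Lasota and Yorke~\cite{LY}. None of these results is
invoked in the proof of Theorem~\ref{thm:main}.

\section{The Closed Loop and the Original Statement}\label{s:irf}

We use the model of~\cite[Section~2]{KMGS}. At each step, agent
$i\in\{1,\dots,N\}$ selects one of $w_i$ transition maps $\cW_{ij}$ and one of
$h_i$ output maps $\cH_{i\ell}$. The selections are independent and have
probabilities $p_{ij}(\pi)$ and $p'_{i\ell}(\pi)$, where the signal
$\pi=\pi(x)\in\Pi$ is a function of the joint state
$x=((x_i)_{i=1}^N,x_f,x_c)$ of the agents, filter, and controller. This state
ranges over a closed subset $\X$ of a Euclidean space. Let $\M$ be the set of
joint selections, so that $|\M|=\prod_i w_ih_i$. With the constant reference
value suppressed, $m\in\M$ acts by
\[
F_m(x)=\big((\cW_{ij_i}(x_i))_{i=1}^N,\ \cW_f(x_f,y),\ \cW_c(x_c,\hat y)\big),
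\]
where $y=\sum_i\cH_{i\ell_i}(x_i)$ and $\hat y=\cH_f(x_f,y)$. It is selected
with probability
\[
q_m(x)=\prod_{i=1}^N p_{ij_i}(\pi(x))\,p'_{i\ell_i}(\pi(x)).
\]
For a word $\sigma=(m_1,\dots,m_k)\in\M^k$, put
\[
F_\sigma=F_{m_k}\circ\dots\circ F_{m_1},\qquad
q_\sigma(x)=\prod_{j=1}^k q_{m_j}\big(F_{(m_1,\dots,m_{j-1})}x\big).
\]
The transition operator then satisfies
$\bP^kf(x)=\sum_{\sigma\in\M^k}q_\sigma(x)f(F_\sigma x)$. A probability measure
$\nu$ is \emph{invariant} if $\nu\bP=\nu$, and \emph{attractive} if
$\mu\bP^k\to\nu$ weakly for every probability measure $\mu$. An attractive
invariant measure is necessarily the only invariant one.

Theorem~5 of~\cite{KMGS} asserts that there is a unique, attractive invariant
measure under the following hypotheses.
\begin{itemize}
\item[(i)] The agents' maps are $C^1$ and globally Lipschitz, and $F_m$ has a
global Lipschitz constant $l_m$.
\item[(ii)] $p_{ij}\ge\delta>0$ and $p'_{i\ell}\ge\delta'>0$ on $\Pi$, and the
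Markov matrix that the $p_{ij}$ induce is irreducible.
\item[(iii)] $\Pi$ is compact.
\item[(iv)] Each $F_m$ is uniformly globally asymptotically stable, and either
\begin{itemize}
\item[(a)] $\max_m l_m\,(2-|\M|\delta)<1$, or
\item[(b)] each $\pi\circ F_m$ is Lipschitz with a constant $\kappa<1$.
\end{itemize}
\end{itemize}
A matrix formed from positive selection probabilities is irreducible, so we do
not return to that clause. By (ii),
\begin{equation}\label{eq:eps}
q_m(x)\ge\varepsilon>0\qquad(m\in\M,\ x\in\X),
\end{equation}
with $\varepsilon=(\delta\delta')^N$.

Condition (iv-a) has two readings. As printed, $\delta$ bounds the
probabilities of a single agent, so $2-|\M|\delta$ can be zero or negative. The
proof in~\cite{KMGS} uses $\delta$ as a lower bound on the $q_m$, in which case
$|\M|\delta\le1$. We call (iv-a) together with $|\M|\delta\le1$ the
\emph{intended form} of (iv-a).

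\section{Stability of the Loop and a Minimum Principle}

Run the loop from $x(0)=x$, and let $x'(k)$ be obtained from a second state
$x'$ by applying the maps that were selected for $x(\cdot)$. Thus
$(x(k),x'(k))=(F_\sigma x,F_\sigma x')$, where $\sigma\in\M^k$ is drawn with
probability $q_\sigma(x)$.

\begin{definition}[Contraction in the Mean]
The loop contracts in the mean if there are $\theta\in(0,1]$,
$\lambda\in(0,1)$, and $C<\infty$ such that
\begin{equation}\label{eq:mean}
\E\,\|x(k)-x'(k)\|^\theta\le C\lambda^k\|x-x'\|^\theta
\qquad(x,x'\in\X,\ k\ge0).
\end{equation}
\end{definition}
Individual maps may expand. By iteration, the usual one-step condition
$\sum_mq_m(x)\|F_mx-F_mx'\|\le\lambda\|x-x'\|$ implies \eqref{eq:mean}.

\begin{definition}[Square-Dini Continuity]
Write $q=(q_m)_{m\in\M}$ and
$\omega(t)=\sup\{\|q(x)-q(x')\|:\|x-x'\|\le t\}$, with Euclidean norms. The
probabilities are square-Dini if $\int_0^1\omega(t)^2\,dt/t<\infty$.
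\end{definition}
Since $\omega$ is non-decreasing and $\omega^2\le2$, this implies that
$\omega(0+)=0$ and that $\omega^2$ is summable along every decreasing geometric
sequence. The condition holds whenever the functions $p_{ij}\circ\pi$ and
$p'_{i\ell}\circ\pi$ are H\"older or Dini continuous.

Besides the portmanteau theorem, we use two textbook facts. Pinsker's
inequality says that $(\sum_i|a_i-b_i|)^2\le2\sum_ia_i\log(a_i/b_i)$ for
probability vectors $a,b$. The Krylov--Bogolyubov theorem says that if $\bP$
preserves bounded continuous functions and the laws $\bP^k(x,\cdot)$, $k\ge0$,
are tight, then their Ces\`aro averages have a weak limit point, which is
invariant.

For a bounded function $f$, put
\[
\Delta_f(x,x')=\limsup_{k\to\infty}|\bP^kf(x)-\bP^kf(x')|,
\]
and let $B_R=\{x\in\X:\|x\|\le R\}$.

\begin{proposition}\label{prop:crit}
Assume that all $F_m$ and $q_m$ are continuous, that \eqref{eq:eps} holds, and
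that
\begin{itemize}
\item[(P)] for all $R,r>0$ there is $j$ such that any $x,x'\in B_R$ satisfy
$\|F_\sigma x-F_\sigma x'\|\le r$ for some $\sigma\in\M^j$.
\end{itemize}
Then there is an attractive invariant measure if and only if both of the
following hold:
\begin{itemize}
\item[(T)] for every $\eta>0$ there is $R$ such that
$\liminf_k\bP^k(x,B_R)>1-\eta$ for all $x$;
\item[(E)] for every Lipschitz $f:\X\to[0,1]$, we have
$\sup_{\|x-x'\|\le r}\Delta_f(x,x')\to0$ as $r\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
An attractive measure gives $\Delta_f\equiv0$, and it gives (T) by the
portmanteau theorem.

Conversely, fix $f$ as in (E), and put $D=\sup\Delta_f$ and $G=D-\Delta_f$, so
that $\inf G=0$. For every $n$,
\[
\bP^{n+k}f(x)-\bP^{n+k}f(x')
=\sum_{\sigma,\tau\in\M^n}q_\sigma(x)q_\tau(x')
\big(\bP^kf(F_\sigma x)-\bP^kf(F_\tau x')\big).
\]
This is a finite convex combination. Taking absolute values and letting
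$k\to\infty$ therefore gives
\begin{equation}\label{eq:super}
G(x,x')\ge\sum_{\sigma,\tau\in\M^n}q_\sigma(x)q_\tau(x')\,
G(F_\sigma x,F_\tau x').
\end{equation}
Suppose that $D>0$. By (E), there is $r>0$ such that $G\ge D/2$ on pairs at
distance at most $r$. Take $R$ from (T) with $\eta=1/2$, and then $j$ from (P).
A single term of \eqref{eq:super} with $n=j$ shows that
$G\ge\varepsilon^{2j}D/2$ on $B_R\times B_R$. For arbitrary $x,x'$ and large
$n$, the terms of \eqref{eq:super} that land in $B_R\times B_R$ have total
weight at least $1/4$. Hence $G\ge\varepsilon^{2j}D/8$ everywhere, which
contradicts $\inf G=0$. So $\Delta_f\equiv0$.

By (T), the laws $\bP^k(x,\cdot)$ are tight, so Krylov--Bogolyubov provides an
invariant $\nu$. For any probability measure $\mu$, dominated convergence gives
\begin{equation}\label{eq:end}
\int\bP^kf\,d\mu-\int f\,d\nu
=\iint\big(\bP^kf(x)-\bP^kf(x')\big)\,\mu(dx)\,\nu(dx')\longrightarrow0 .
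\end{equation}
Bounded Lipschitz functions determine weak convergence, so $\nu$ is attractive.
\end{proof}

Uniform global asymptotic stability of a single $F_m$, whether incremental or
about an equilibrium, gives (P) with $\sigma=(m,\dots,m)$. Hence, among the
loops that satisfy (i)--(iv) and have continuous $q$, the conclusion
of~\cite[Theorem~5]{KMGS} holds exactly for those that satisfy (T) and (E).

\section{Main Results}

We first prove the corrected theorem, and then show that a correction is
needed.

\begin{thm}\label{thm:main}
For the loop of Section~\ref{s:irf}, assume that:
\begin{itemize}
\item[(A)] the probabilities are bounded below as in \eqref{eq:eps};
\item[(B)] the probabilities are square-Dini;
\item[(C)] the loop contracts in the mean.
\end{itemize}
Then there is exactly one invariant probability measure, and it is attractive.
\end{thm}

\begin{proof}
We apply Proposition~\ref{prop:crit}. The $q_m$ are continuous by (B), and the
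$F_m$ are Lipschitz by (A) and \eqref{eq:mean} with $k=1$. Property (P) follows
from \eqref{eq:mean}, since some word does at least as well as the mean.

\smallskip\noindent\textbf{Property (T).}
Fix $o\in\X$, put $V(x)=\|x-o\|^\theta$, and choose $n\ge1$ with
$C\lambda^n\le1/2$. Since
$V(F_\sigma x)\le\|F_\sigma x-F_\sigma o\|^\theta+V(F_\sigma o)$, we have
$\bP^nV\le V/2+c$, where $c=\max_{\sigma\in\M^n}V(F_\sigma o)$. Thus
$\bP^{i+kn}V\le2^{-k}\bP^iV+2c$ for $0\le i<n$, and so
$\limsup_k\bP^kV(x)\le2c$ for every $x$. Markov's inequality gives (T).

\smallskip\noindent\textbf{Property (E).}
Let $\|x-x'\|\le r$, and put $t_j=(\lambda^{j/\theta}r)^{1/2}$. By
\eqref{eq:mean} and Markov's inequality, the event $\|x(j)-x'(j)\|>t_j$ has
probability at most $Ct_j^\theta$. Therefore
\[
\sum_{j\ge0}\E\,\|q(x(j))-q(x'(j))\|^2
\le\sum_{j\ge0}\big(\omega(t_j)^2+2Ct_j^\theta\big)=:h(r).
\]
By (B), $h(r)$ is finite, and $h(r)\to0$ as $r\to0$ by dominated convergence.
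For positive probability vectors, $\log t\le t-1$ gives
$\sum_ma_m\log(a_m/b_m)\le\sum_m(a_m-b_m)^2/b_m$. Expanding the logarithm of
the product that defines $q_\sigma$, we obtain, for every $k$,
\[
\sum_{\sigma\in\M^k}q_\sigma(x)\log\frac{q_\sigma(x)}{q_\sigma(x')}
=\sum_{j=0}^{k-1}\E\sum_{m}q_m(x(j))\log\frac{q_m(x(j))}{q_m(x'(j))}
\le\frac{h(r)}{\varepsilon}.
\]
Now let $f:\X\to[0,1]$ be $L$-Lipschitz, so that
$|f(z)-f(z')|\le(L\|z-z'\|)^\theta$. By \eqref{eq:mean} and Pinsker's
inequality,
\begin{align}
|\bP^kf(x)-\bP^kf(x')|
&\le\E\,|f(x(k))-f(x'(k))|
 +\sum_{\sigma\in\M^k}|q_\sigma(x)-q_\sigma(x')|\notag\\
&\le C\lambda^k(Lr)^\theta+\sqrt{2h(r)/\varepsilon}.\label{eq:near}
\end{align}
Letting $k\to\infty$ and then $r\to0$ gives (E).
\end{proof}

\begin{corollary}\label{cor:a}
Assume (i), (ii), and the intended form of (iv-a). If the probabilities are
square-Dini, there is a unique, attractive invariant measure.
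\end{corollary}
\begin{proof}
Since $2-|\M|\delta\ge1$, we have $\max_ml_m<1$. So \eqref{eq:mean} holds with
$\theta=C=1$ and any $\lambda\in(\max_ml_m,1)$.
\end{proof}

\begin{remark}\label{rem:short}
In the setting of Corollary~\ref{cor:a}, one inequality can replace the minimum
principle. Every sufficiently large $B_R$ is mapped into itself by all $F_m$.
Let $O$ be the upper limit, as $k\to\infty$, of the oscillation of $\bP^kf$ on
$B_R$. From any two states, a fixed word of length $j$ has probability at least
$\varepsilon^j$. Splitting off that mass and applying \eqref{eq:near} gives
\[
O\le(1-\varepsilon^j)\,O+\varepsilon^j\sqrt{2h(2R\lambda^j)/\varepsilon}.
\]
Hence $O\le\sqrt{2h(2R\lambda^j)/\varepsilon}$ for all $j$, so $O=0$.
Krylov--Bogolyubov and \eqref{eq:end} finish the proof.
\end{remark}

The next theorem refutes \cite[Theorem~5]{KMGS} under (iv-b) and under both
readings of (iv-a). It also shows that neither (B) nor (C) can be dropped from
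Theorem~\ref{thm:main}. Parts 1 and 2 are elementary. Part 3 transfers the
example of~\cite{BHS} to the line, in the way that Stenflo~\cite{Stenflo}
transferred the example of~\cite{BK}.

\begin{thm}\label{thm:false}
There are loops with one agent that satisfy (i)--(iv), including both (a)
and (b), of each of the following kinds.
\begin{enumerate}
\item The probabilities are constant, each $F_m$ is globally exponentially
stable, also incrementally, every trajectory is bounded, and there are at least
two invariant measures.
\item The intended form of (iv-a) holds, the probabilities are Borel, and there
is no attractive invariant measure.
\item For any prescribed $s>2$, the intended form of (iv-a) holds,
$\int_0^1\omega(t)^s\,dt/t<\infty$, and there are at least two invariant
measures.
\end{enumerate}
\end{thm}

\begin{proof}
Throughout, $\cW_f=\cW_c=0$. The filter and controller states then vanish after
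one step, and we omit them.

\smallskip\noindent\textbf{Part 1.}
Let $\psi:\R\to[-\frac76,\frac76]$ be $C^1$, non-decreasing, $1$-Lipschitz, and
equal to the identity on $[-1,1]$. The agent has state $(u,v)\in\R^2$, the two
output maps $u$ and $v$, and the two transition maps
\[
\cW_1(u,v)=\big(\psi(\tfrac34(u+v)),\ \tfrac34v\big),\qquad
\cW_2(u,v)=\big(\tfrac34u,\ \psi(\tfrac34(u+v))\big).
\]
All its probabilities are $1/2$, and $\Pi=\{0\}$. Then (i)--(iii) and (b) hold.
So does (a), because $|\M|\delta=4\cdot\frac12=2$. Both maps fix the origin.
Coordinatewise, the increments of $\cW_1$ are dominated by the matrix
$\frac34\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and those
of $\cW_2$ by its transpose. The $k$th iterate of either map thus has Lipschitz
constant at most $(1+k)(3/4)^k$, which gives the stability claims. At each
step, each coordinate either shrinks or lands in $[-\frac76,\frac76]$, so
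trajectories are bounded.

The point mass at the origin is invariant. To find a second invariant measure,
consider $V(u,v)=1/(uv)$ on the forward-invariant square $(0,\frac76]^2$. If
$u+v\le\frac43$, the identity for splitting a Farey interval gives
\begin{equation}\label{eq:farey}
\bP V(u,v)=\frac12\cdot\frac{16}9
\left(\frac1{(u+v)v}+\frac1{u(u+v)}\right)=\frac89\,V(u,v).
\end{equation}
Otherwise, $u,v>\frac16$ and $\psi(\frac34(u+v))\ge1$, so $\bP V(u,v)\le8$.
Hence $\bP V\le\frac89V+8$, and the loop started at $(1,1)$ has
$\E V(x(k))\le72$ for all $k$. By Markov's inequality, all its laws give mass
at least $1/2$ to the closed set $\{uv\ge1/144\}$. So does the invariant
measure provided by Krylov--Bogolyubov, which is therefore not the point mass
at the origin.

\smallskip\noindent\textbf{Part 2.}
Take an integer $a\ge2$ and put $b=2a$. The agent has state $x\in\R$, the
single output map $x$, and the transition maps
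\[
\cW_j(x)=(x+2j)/b,\qquad j\in A=\{0,\dots,a-1\},
\]
which preserve $[0,1]$. The filter passes its input on, and the controller
clips it to $\Pi=[0,1]$, so $\pi(x)=x$ on $[0,1]$. Here $|\M|=a$ and
$l_m=\kappa=1/b\le1/4$. For any probabilities $p_j\ge\delta>0$, we have
$|\M|\delta\le1$, and (i)--(iv) hold with both (a) and (b).

Now let $a=2$, with $p_1(\pi)=1/3$ for rational $\pi$ and $p_1(\pi)=2/3$
otherwise. Both maps preserve rationality and irrationality, so $p_1$ is
constant along any trajectory in $[0,1]$, and $\E x(k+1)=(\E x(k)+2p_1)/4$.
Thus $\E x(k)\to2/9$ from a rational start in $[0,1]$, and $\E x(k)\to4/9$ from
an irrational one. No measure is attractive.

\smallskip\noindent\textbf{Part 3.}
We use \cite[Theorem~1]{BHS}, which states the following. For every $s>2$,
there are a finite alphabet $A$ and a map $g$ from $A^{\mathbb N}$ to
probability vectors on $A$, with entries bounded away from zero, such that:
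\begin{itemize}
\item the sequence
$v_k=\sup\{\|g(\zeta)-g(\zeta')\|_1:\zeta_i=\zeta_i'\text{ for }1\le i\le k\}$
lies in $\ell^s$;
\item there are two stationary processes $(\xi_i)_{i\in\mathbb Z}$, with
different laws, for which the conditional law of $\xi_0$ given the past is
$g(\xi_{-1},\xi_{-2},\dots)$.
\end{itemize}
Take the loop of Part 2 with $a=|A|$, and put
$c(\zeta)=\sum_{i\ge1}2\zeta_ib^{-i}$. Sequences that first differ at index $i$
have images more than $b^{-i}$ apart. So $c$ is a homeomorphism onto a Cantor
set $K\subset[0,1]$ containing $0$. Define $p(c(\zeta))=g(\zeta)$, and extend
$p$ affinely across the gaps of $K$ and by a constant to the right of $K$.
Since
\[
c(\xi_0,\xi_{-1},\dots)=\cW_{\xi_0}\big(c(\xi_{-1},\xi_{-2},\dots)\big),
\]
the law of $c(\xi_{-1},\xi_{-2},\dots)$ is invariant for each of the two
processes. These laws differ, because the law of a stationary process is
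determined by the law of its past.

It remains to bound $\omega$. Between points of $K$ at distance at most
$b^{-k}$, the vector $p$ changes by at most $v_k$. Inside a gap whose length
lies in $(b^{-i-1},b^{-i}]$, it changes over a distance of at most $b^{-k}$ by
at most $b^{i+1-k}v_i$ if $i\le k$, and by at most $v_k$ if $i>k$. Splitting an
interval at its first and last points in $K$, if it has any, we obtain
\[
\omega(b^{-k})\le3b\sum_{i=0}^kb^{i-k}v_i .
\]
The right-hand side is a convolution of an $\ell^1$ sequence with an $\ell^s$
sequence, so it lies in $\ell^s$. Hence $\int_0^1\omega(t)^s\,dt/t<\infty$.
\end{proof}

\begin{remark}
If $\psi$ is replaced by the identity in Part 1, then \eqref{eq:farey} holds on
the whole positive quadrant, and $\|x(k)\|\to\infty$ in probability from
$(1,1)$. Each map is then linear with spectral radius $3/4$, so it contracts a
quadratic norm of its own towards the origin. The boundedness statement
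\cite[Theorem~6]{KMGS} therefore fails as well.
\end{remark}

\section{Illustrations and Discussion}

The application proposed in~\cite{KMGS} for (iv-b) is a fleet of hybrid
vehicles, regulated by a lag controller and a filter that reports the largest
emissions in a time window. For loops of this kind, (C) can be checked one
component at a time. The signal influences only the choice of the word, and for
a fixed word the loop is a cascade. This observation is used for linear
controllers and filters in~\cite{FMSSW}, and a related approach through
incremental input-to-state stability is taken in~\cite{MRGSW}.

\begin{proposition}\label{prop:cascade}
Assume that every $\cW_{ij}$ is a contraction and that $\cH_{i\ell}$, $\cW_f$,
$\cH_f$, and $\cW_c$ are globally Lipschitz. Assume also that there are $C_0$
and $\rho\in(0,1)$ such that any two runs of the filter, or of the controller,
with a common input sequence satisfy
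$\|z(k)-z'(k)\|\le C_0\rho^k\|z(0)-z'(0)\|$. Then the loop contracts in the
mean.
\end{proposition}
\begin{proof}
Increase $\rho<1$ so that it bounds the Lipschitz constants of the $\cW_{ij}$,
and let $L$ bound the other Lipschitz constants. For runs with input sequences
$e$ and $e'$, changing one input at a time gives
\[
\|z(k)-z'(k)\|\le C_0\rho^k\|z(0)-z'(0)\|
+C_0L\sum_{j<k}\rho^{k-1-j}\|e(j)-e'(j)\|.
\]
Apply the same word to two states at distance $d$. At time $k$, the agents'
states and the aggregates $y$ differ by $O(\rho^kd)$. Hence the filter states
and the outputs $\hat y$ differ by $O((1+k)\rho^kd)$, and the controller states
by $O((1+k)^2\rho^kd)$. The constants do not depend on the word, so
\eqref{eq:mean} holds with $\theta=1$ and any $\lambda\in(\rho,1)$.
\end{proof}

A windowed maximum, realised as a shift register, is Lipschitz and forgets its
initial state after one window. A lag controller with its pole inside the unit
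disc forgets its initial state exponentially. Theorem~\ref{thm:main} thus gives
unique ergodicity of the vehicle loop, provided that the agents have
contracting transition maps, Lipschitz output maps, and probabilities that
satisfy (A) and (B).

We close with a comparison of proofs. For uniform contractions with Dini
probabilities, the classical argument by bounded distortion and the
Arzel\`a--Ascoli theorem is short (see~\cite{Walters} for the symbolic case),
but its distortion estimate needs summable variations. For square-summable
variations, \cite{JOP} proves attractivity by a block coupling, Hellinger
estimates, and the renewal theorem. For contraction on average with Dini
probabilities, \cite{OS} uses a martingale argument, the equivalence of
measures on infinite paths, and a generalized-coupling theorem. These two
papers also obtain results that we do not, such as the Bernoulli property and a
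pathwise ergodic theorem. The proof of Theorem~\ref{thm:main} handles
square-Dini probabilities and contraction in the mean together, and works with
words of finite length only. It needs no martingale convergence, renewal
theory, or ergodic theorem.

\section{Conclusions}

Theorem~5 of~\cite{KMGS} does not hold as stated. The intended form of its case
(iv-a) becomes true once the probabilities are square-Dini, and no larger
exponent would do. Its case (iv-b) fails even for constant probabilities, so no
continuity assumption can repair it. Contraction in the mean is a sufficient
replacement when the probabilities are square-Dini and bounded below. These
conditions are not claimed to be necessary, and the proof gives no rate of
convergence.

\begin{thebibliography}{99}

\bibitem{BDEG} M.~F. Barnsley, S.~G. Demko, J.~H. Elton, and J.~S. Geronimo.
Invariant measures for Markov processes arising from iterated function systems
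with place-dependent probabilities. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.}, 24(3):367--394, 1988.

\bibitem{BHS} N. Berger, C. Hoffman, and V. Sidoravicius. Non-uniqueness for
specifications in $\ell^{2+\epsilon}$. \emph{Ergodic Theory Dynam. Systems},
38, 2018. arXiv:math/0312344.

\bibitem{BK} M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions.
\emph{Israel J. Math.}, 84:153--160, 1993.

\bibitem{Branicky} M.~S. Branicky. Multiple Lyapunov functions and other
analysis tools for switched and hybrid systems. \emph{IEEE Trans. Automat.
Control}, 43(4):475--482, 1998.

\bibitem{BKS} O. Butkovsky, A. Kulik, and M. Scheutzow. Generalized couplings
and ergodic rates for SPDEs and other Markov models. \emph{Ann. Appl. Probab.},
30:1--39, 2020.

\bibitem{Elton} J.~H. Elton. An ergodic theorem for iterated maps.
\emph{Ergodic Theory Dynam. Systems}, 7:481--488, 1987.

\bibitem{FMSSW} A.~R. Fioravanti, J. Marecek, R.~N. Shorten, M. Souza, and
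F.~R. Wirth. On the ergodic control of ensembles. \emph{Automatica},
108:108483, 2019.

\bibitem{GLLL} F. Gong, Y. Liu, Y. Liu, and Z. Liu. Asymptotic stability for
non-equicontinuous Markov semigroups. arXiv:2302.11782, 2023.

\bibitem{JO03} A. Johansson and A. \"Oberg. Square summability of variations of
$g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.},
10:587--601, 2003.

\bibitem{JO08} A. Johansson and A. \"Oberg. Square summability of variations
and convergence of the transfer operator. \emph{Ergodic Theory Dynam. Systems},
28, 2008.

\bibitem{JOP} A. Johansson, A. \"Oberg, and M. Pollicott. Unique Bernoulli
$g$-measures. arXiv:1004.0650, 2010.

\bibitem{KMGS} V. Kungurtsev, J. Marecek, R. Ghosh, and R. Shorten. On the
ergodic control of ensembles in the presence of non-linear filters.
arXiv:2112.06767; \emph{Automatica}, 152:110946, 2023. Statements and numbering
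here refer to the arXiv version of September 2022.

\bibitem{LY} A. Lasota and J.~A. Yorke. Lower bound technique for Markov
operators and iterated function systems. \emph{Random Comput. Dynam.},
2:41--77, 1994.

\bibitem{MRGSW} J. Marecek, M. Roubalik, R. Ghosh, R.~N. Shorten, and F.~R.
Wirth. Predictability and fairness in load aggregation and operations of
virtual power plants. arXiv:2110.03001, 2021.

\bibitem{OS} E.~R. Oliveira and R.~R. Souza. Elton's ergodic theorem for
iterated function systems with place-dependent measures. arXiv:2612.15278,
2026.

\bibitem{Stenflo} \"O. Stenflo. A note on a theorem of Karlin. \emph{Statist.
Probab. Lett.}, 54:183--187, 2001.

\bibitem{Walters} P. Walters. Ruelle's operator theorem and $g$-measures.
\emph{Trans. Amer. Math. Soc.}, 214:375--387, 1975.

\bibitem{Werner} I. Werner. Contractive Markov systems II. arXiv:math/0503633,
2005.

\end{thebibliography}
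\end{document}
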